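\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\uD}{\underline{\Delta}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{Sharp worst-case characterization of full-scale denial-of-service for hold actuators at any positive decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article studies linear plants with several sensors and a sample-and-hold actuator when Denial-of-Service (DoS) affects both sides of a remote controller. Transmission attempts are at least $\uD$ apart and commands are acknowledged. The modes that decay too slowly are assumed to be observable from each sensor and controllable with index at most $\nu$. Full-Scale DoS (FSDoS) has duty cycle $1/T$ and average dwell time $\tau_F$. First, an observer-based event-triggered controller is shown to give Input-to-State Stability (ISS) with a prescribed decay rate whenever $1/T+(\nu+1)\uD/\tau_F<1$, under arbitrary Multi-Channel DoS (MCDoS). Second, this condition is proved necessary for achieving a given positive rate on all such plants. The converse covers every deterministic controller and triggering rule that learns about the attack only at its attempts. It extends to mere convergence when $\nu$ is even or $1/T\geq 5/(\nu+6)$, and a construction for $\nu=1$ shows that this proviso cannot simply be dropped.
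\end{abstract}

\begin{keyword}
Cyber-physical systems \sep denial-of-service \sep event-triggered control \sep fundamental limits
\end{keyword}
\end{frontmatter}

\section{Introduction}

A Cyber-Physical System (CPS) closes its feedback loops over a communication network, so an attacker who silences the network can destabilize the plant without touching it \cite{amin}. A designer needs to know how much of this Denial-of-Service (DoS) a loop can survive, and whether another controller could survive more.

De Persis and Tesi \cite{dpt} constrained the attacker only through a duty cycle $1/T$ and an average dwell time $\tau_F$. For sample-and-hold feedback with transmission interval $\Delta$, they proved Input-to-State Stability (ISS) when $1/T+\Delta/\tau_F$ is below a ratio of Lyapunov constants. Feng and Tesi \cite{ft} raised this ratio to the optimal value $1$, under state measurements, by placing a predictor next to the actuator. For a remote controller they approached that value with an actuator buffer whose length depends on the attack parameters \cite{ftremote}. They left partial measurements and independent attacks on the two sides as directions for further work. Liu et al.\ \cite{liu} combined deadbeat control with quantization, in a model where an attack covers whole groups of input transmissions and a lost input is replaced by zero.

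Lu and Yang \cite{luyang} treated several sensor channels, each with its own attack constraints. Observers for switching channels have also been designed under a predefined schedule \cite{sakha}. Basu and Kar \cite{bk} considered several sensors, a hold actuator and attacks on both sides. They distinguished Multi-Channel DoS (MCDoS), which leaves some sensor available, from Full-Scale DoS (FSDoS), which opens the loop. Their main result \cite[Theorem 5.4]{bk} asserts ISS if a family of Linear Matrix Inequalities (LMIs) is feasible, MCDoS changes slowly enough, and
\begin{equation}\label{eq:old}
\frac1T+\frac{\uD}{\tau_F}<\min_\sigma\frac{\omega_{1_\sigma}}{\omega_{1_\sigma}+\omega_{2_\sigma}}.
\end{equation}
Here $\uD$ is the minimum time between attempts, and $\omega_{1_\sigma},\omega_{2_\sigma}$ are decay and growth rates of a Lyapunov function attached to sensor $\sigma$. The condition is only sufficient. For a single-input plant with $\nu$ unstable modes, its right side is at most $1/(2\nu)$ (Proposition \ref{pr:compare}).

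This article keeps the raw sensor outputs and the hold actuator of \cite{bk}, redesigns the remote controller, and replaces \eqref{eq:old} by
\begin{equation}\label{eq:main}
\frac1T+\frac{(\nu+1)\uD}{\tau_F}<1,
\end{equation}
where $\nu$ bounds the controllability index of the modes that decay too slowly. As in \cite{bk}, each sensor observes those modes and the observer knows the applied input. The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item Condition \eqref{eq:main} gives ISS with a prescribed decay rate, with no LMI and no restriction on MCDoS. The two sides of the controller may even be attacked independently (Theorem \ref{th:suff}).
\item If \eqref{eq:main} fails, then for every positive rate there is a plant of index $\nu$ on which that rate is unattainable. This holds for all deterministic controllers and triggering rules that probe the network only at their attempts. If $\nu$ is even or $1/T\geq5/(\nu+6)$, convergence itself is unattainable (Theorem \ref{th:conv}).
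\end{enumerate}
Necessity is meant for the class of plants, and a particular plant may tolerate more. The converse in \cite{ft,ftremote} uses an attack that blocks every packet. Ours must defeat a controller that keeps receiving runs of $\nu$ successful transmissions and chooses their timing. We know of no earlier converse of this kind.

Several tools are borrowed. Feng and Tesi observed that an inequality of the form \eqref{eq:main} forces runs of successful attempts \cite[Remark 4]{ftremote}, and they used estimators with resets against DoS \cite{ft}. Deadbeat control is classical \cite{oreilly}. Skolem's theorem and compactness were applied to observability under data loss by Jungers, Kundu and Heemels \cite{jkh}; see also \cite{ps} for the role of roots of unity. The converse uses polar forms and de Boor's recursion from spline theory \cite{ramshaw}.

Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|w_t\|_\infty$ is the essential supremum of $\|w\|$ on $[0,t)$, and $\mathrm{He}(M)=M+M^\top$. The length of $F\subset\mathbb R$ is $|F|$. Signals are right continuous, $f(t^-)$ is a left limit, and $f(0^-)$ is an initial value. The $j$th elementary symmetric polynomial is $\mathsf e_j$, with $\mathsf e_0=1$.

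\section{Preliminaries}

\subsection{System description}
The plant is
\begin{equation}\label{eq:plant}
\dot x_p=Ax_p+Bu+w,\qquad y_i=C_ix_p,\quad i=1,\dots,n_s,
\end{equation}
with state $x_p\in\mathbb R^{n_p}$, input $u\in\mathbb R^{n_u}$ and a measurable, locally bounded disturbance $w$. Sensors and controller attempt to transmit at common instants
\begin{equation}\label{eq:dwell}
t_0=0,\qquad t_{k+1}-t_k\geq\uD>0 .
\end{equation}
A command is one vector in $\mathbb R^{n_u}$. The actuator holds the last command that it received, starting from $u(0^-)=0$.

Fix a target decay rate $\lambda\geq0$. After a real change of coordinates,
\[
A=\begin{bmatrix}A_+&0\\0&A_-\end{bmatrix},\qquad B=\begin{bmatrix}B_+\\B_-\end{bmatrix},\qquad C_i=\begin{bmatrix}C_{i+}&C_{i-}\end{bmatrix},
\]
where $A_+$ carries the $n_+$ eigenvalues with real part at least $-\lambda$. Vectors are split in the same way. We assume $n_+\geq1$, since otherwise no control is needed.

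\begin{definition}\label{def:class}
For an integer $\nu\geq1$, the class $\mathcal P_\lambda(\nu)$ consists of the plants, of any dimensions, such that
\begin{enumerate}[label=(P\arabic*)]
\item $\rank[B_+,A_+B_+,\dots,A_+^{\nu-1}B_+]=n_+$;
\item $(A_+,C_{i+})$ is observable for every $i$.
\end{enumerate}
\end{definition}

The LMIs of \cite{bk} force $(A,B)$ to be stabilizable and every $(A,C_i)$ to be detectable. Thus the plants covered there satisfy (P1) and (P2) with $\lambda=0$ and some $\nu$.

\subsection{Multi-Channel DoS and Full-Scale DoS}
At $t_k$ the controller receives $y_i(t_k)$ for $i$ in a set $S_k\subset\{1,\dots,n_s\}$, and the actuator link is either free or blocked. The controller knows $S_k$. Delivered commands are acknowledged, so it also knows $u$.

An \emph{FSDoS signal} is a union $H$ of disjoint intervals
\[
H_m=\{h_m\}\cup[h_m,h_m+\tau_m),\qquad 0\leq h_1<h_2<\cdots,\quad \tau_m\geq0 .
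\]
It \emph{covers the sensor side} of an attack if $S_k\neq\emptyset$ whenever $t_k\notin H$. It \emph{covers the actuator side} if the actuator link is free whenever $t_k\notin H$. In \cite{bk} one signal covers both sides.

MCDoS is the attacker's choice of the nonempty sets $S_k$. We leave this choice free, so it may change at every attempt. Condition (P2) is then unavoidable, because the attacker can take $S_k=\{i\}$ for all $k$ without any FSDoS.

\section{Stabilizing control update policy}

\subsection{Control architecture}\label{sec:arch}
The design uses $t_k=k\Delta$ with $\Delta\geq\uD$. Put
\[
\Phi=e^{A_+\Delta},\qquad G=\int_0^\Delta e^{A_+s}\,ds\,B_+ .
\]

\begin{lemma}\label{lm:period}
Under (P1), every $\Delta>0$ outside a countable set has the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item There is a matrix $K$ with $(\Phi-GK)^\nu=0$.
\item For distinct eigenvalues $\mu,\mu'$ of $A_+$, the number $e^{(\mu-\mu')\Delta}$ is not a root of unity.
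\end{enumerate}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

We call such a $\Delta$ \emph{regular}. The observer pools whatever samples arrive until they determine the state. Between corrections it follows
\begin{equation}\label{eq:obs}
\dot x_e=Ax_e+Bu .
\end{equation}
Let $\kappa$ be the first index of the current window, initially $0$, and let $O_{ij}=C_{i+}\Phi^{j-\kappa}$. The observer keeps the running sums
\begin{equation}\label{eq:sums}
W_k=\sum_{j=\kappa}^k\sum_{i\in S_j}O_{ij}^\top O_{ij},\qquad
g_k=\sum_{j=\kappa}^k\sum_{i\in S_j}O_{ij}^\top\bigl(y_i(t_j)-C_ix_e(t_j^-)\bigr).
\end{equation}
As soon as $W_k$ is invertible, it applies the correction
\begin{equation}\label{eq:reset}
x_{e+}(t_k)=x_{e+}(t_k^-)+\Phi^{k-\kappa}W_k^{-1}g_k
\end{equation}
and opens a new window with $\kappa=k+1$. The estimation error is $\tilde x=x_p-x_e$.

The command $-Kx_{e+}(t_k)$, with $K$ from (R1), is sent if and only if
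\begin{equation}\label{eq:etm}
\|u(t_k^-)+Kx_{e+}(t_k)\|>\psi\|x_{e+}(t_k)\| ,
\end{equation}
where $\psi\geq0$ is the triggering threshold.

\subsection{Control objectives}
\begin{definition}
An \emph{admissible controller} is a deterministic causal rule that chooses an infinite sequence \eqref{eq:dwell} and sends one command, or nothing, at each $t_k$. It may use the plant model, the delivered measurements and the status of the links at the attempts made so far. A \emph{full-information controller} may also use the whole past of $x_p$.
\end{definition}

These rules may be nonlinear and time varying, with unlimited memory. Full-information controllers include event triggers that monitor the plant continuously. Neither kind observes the attack between attempts.

\begin{definition}
Let $x$ be $x_p$, stacked with $\tilde x$ if the controller has an observer. The loop is \emph{$\lambda$-ISS} over a set of attacks if there are $c>0$ and $\lambda'>\lambda$ such that
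\begin{equation}\label{eq:iss}
\|x(t)\|\leq ce^{-\lambda't}\|x(0^-)\|+c\|w_t\|_\infty
\end{equation}
for all $t\geq0$, all initial states, all $w$ and all attacks in the set.
\end{definition}

Thus $0$-ISS is exponential ISS with a linear gain, which implies ISS in the sense of \cite{bk}.

\section{Stability analysis of the observer under MCDoS}

The observer needs neither a dwell time nor consecutive samples from any sensor.

\begin{theorem}\label{th:obs}
Let $\Delta$ satisfy (R2) and let $N_0\geq1$. Suppose that
\begin{equation}\label{eq:joint}
\text{the sensors in $S_k\cup\dots\cup S_{k+N_0-1}$ jointly observe $A_+$, for every $k$.}
\end{equation}
Then there are $N$, $c$ and $\lambda'>\lambda$, depending only on the plant, $\lambda$, $\Delta$ and $N_0$, such that every window of \eqref{eq:obs}--\eqref{eq:reset} contains at most $N$ instants and
\begin{equation}\label{eq:err}
\|\tilde x(t)\|\leq ce^{-\lambda't}\|\tilde x(0^-)\|+c\|w_t\|_\infty .
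\end{equation}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\section{Input-to-State Stability under Full-Scale Denial-of-Service}

\subsection{Assumptions}
We use the constraints of \cite{dpt}, with parameters $\eta,\zeta\geq0$, $\tau_F>0$ and $T>1$. Let $n(\tau,t)$ count the points $h_m$ in $[\tau,t)$.

\begin{assumption}[FSDoS frequency]\label{as:f}
$n(\tau,t)\leq\eta+(t-\tau)/\tau_F$ for all $t\geq\tau\geq0$.
\end{assumption}
\begin{assumption}[FSDoS duration]\label{as:d}
$|H\cap[\tau,t)|\leq\zeta+(t-\tau)/T$ for all $t\geq\tau\geq0$.
\end{assumption}

Write $\mathcal D(\eta,\tau_F,\zeta,T)$ for the set of attacks whose two sides are covered by one signal satisfying these assumptions. The next lemma is a counting form of \cite[Remark 4]{ftremote}.

\begin{lemma}\label{lm:count}
Let $H$ satisfy Assumptions \ref{as:f} and \ref{as:d}, let $\ell\geq1$ be an integer, and put $\varrho=1/T+\ell\Delta/\tau_F$. Any $N$ consecutive instants $k\Delta$ contain at least
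\[
(1-\varrho)N/\ell-(\zeta/\Delta+\eta+2)
\]
disjoint blocks of $\ell$ consecutive instants outside $H$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{ISS under FSDoS}
The sufficient condition allows a separate attack budget on each side.

\begin{theorem}\label{th:suff}
Let the plant belong to $\mathcal P_\lambda(\nu)$. Consider the attacks whose sensor and actuator sides are covered by signals satisfying Assumptions \ref{as:f} and \ref{as:d} with parameters $(\eta^s,\tau_F^s,\zeta^s,T^s)$ and $(\eta^a,\tau_F^a,\zeta^a,T^a)$, respectively. Suppose that
\begin{equation}\label{eq:two}
\frac1{T^s}+\frac{\uD}{\tau_F^s}<1,\qquad \frac1{T^a}+\frac{(\nu+1)\uD}{\tau_F^a}<1 .
\end{equation}
Then there are $\Delta\geq\uD$, $K$ and $\psi_0>0$, independent of $\eta^s,\zeta^s,\eta^a,\zeta^a$, such that the controller \eqref{eq:obs}--\eqref{eq:etm} makes the loop $\lambda$-ISS over these attacks for every $\psi\in[0,\psi_0)$. If $n_+=n_p$, $\psi=0$ and $w=0$, then $x$ vanishes after a finite time.
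\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}
The two signals together may occupy the whole time axis, so the two links need never be free at the same instant. Also, (P2) and the sensor-side budget are used only to obtain \eqref{eq:joint}. If every sensor channel has its own budget satisfying the first inequality in \eqref{eq:two}, Lemma \ref{lm:count} gives \eqref{eq:joint} from joint observability alone.
\end{remark}

The coefficient $\nu+1$ has a simple origin. Deadbeat control takes $\nu$ commands, and one more is needed to clear the held input. One might hope to do better with nonlinear feedback, adaptive timing, or partial progress between attacks. The next theorem rules this out.

\begin{theorem}\label{th:conv}
Suppose that $1/T+(\nu+1)\uD/\tau_F\geq1$ and that at least one of the following holds:
\[
\text{(N1) }\lambda>0,\qquad\text{(N2) $\nu$ is even},\qquad\text{(N3) }\frac1T\geq\frac5{\nu+6}.
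\]
Put $\eta=7$ and $\zeta=8(\nu+1)\uD/(T-1)+7\uD$. There are a plant in $\mathcal P_\lambda(\nu)$ and an initial state with the following property. For every full-information controller, some attack in $\mathcal D(\eta,\tau_F,\zeta,T)$ gives, with $w=0$,
\[
e^{\lambda t}x_p(t)\not\to0\qquad(t\to\infty).
\]
Under (N1) or (N2) the plant has order $\nu$ and one input. Otherwise it has order $2\nu$ and two inputs.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Together these give the main result.

\begin{theorem}\label{th:main}
Fix $\nu\geq1$, $\lambda\geq0$, $T>1$ and $\tau_F>0$, and consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item $1/T+(\nu+1)\uD/\tau_F<1$.
\item For every plant in $\mathcal P_\lambda(\nu)$, one controller of the form \eqref{eq:obs}--\eqref{eq:etm} makes the loop $\lambda$-ISS over $\mathcal D(\eta,\tau_F,\zeta,T)$ for each choice of $\eta,\zeta$.
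\item For every plant in $\mathcal P_\lambda(\nu)$ and all $\eta,\zeta$, some admissible controller makes the loop $\lambda$-ISS over $\mathcal D(\eta,\tau_F,\zeta,T)$.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c). The three statements are equivalent if (N1), (N2) or (N3) holds, and also if $\tau_F\geq(\nu+6)\uD$.
\end{theorem}
\begin{proof}
Theorem \ref{th:suff} with equal budgets gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Estimate \eqref{eq:iss} with $w=0$ implies $e^{\lambda t}x_p(t)\to0$, so Theorem \ref{th:conv} gives (c)$\Rightarrow$(a) under (N1), (N2) or (N3). If (a) fails and $\tau_F\geq(\nu+6)\uD$, then $1/T\geq1-(\nu+1)/(\nu+6)$, which is (N3).
\end{proof}

The remaining case has $\lambda=0$, odd $\nu$, and short, very frequent attacks. There (c) still requires $1/T+\nu\uD/\tau_F<1$. For $\nu\geq3$ this follows from $\mathcal P_0(\nu-1)\subset\mathcal P_0(\nu)$, and for $\nu=1$ from Remark \ref{rm:all} in the Appendix. We do not determine the exact region in this case, but it can be larger than \eqref{eq:main}.

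\begin{proposition}\label{pr:odd}
For $\nu=1$ and $\lambda=0$, statement (c) holds whenever $1/T+\uD/\tau_F<2/3$. In particular it holds for $T=20$ and $\tau_F=2\uD$, where (a) fails.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\subsection{Comparison with the Lyapunov bound}
For each sensor, the constants of \cite{bk} come from a gain $K_0$, a matrix $P$ with $0<\underline\alpha I\leq P\leq\overline\alpha I$, and a number $\gamma_1>0$. With $\gamma_2=\|PBK_0\|$, they satisfy\footnote{In the notation of \cite{bk}, the first inequality follows from the upper left block of $\Gamma_5$ and the second from $\Gamma_1\leq-\Gamma_5$. The third holds because the largest eigenvalues of $\Gamma_3$ and $\Gamma_4$ are at least their upper left entries. The constant $\gamma_2$ is printed there as $\lambda_{\max}(PBK_0)$. It is used to bound the bilinear form of this matrix, so we read it as the norm.}
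\begin{equation}\label{eq:bk}
\mathrm{He}\bigl(P(A-BK_0)\bigr)\leq-\gamma_1I,\qquad 0<\omega_1\leq\frac{\gamma_1}{\overline\alpha},\qquad \omega_2\geq\frac{4\gamma_2-\gamma_1}{\underline\alpha}.
\end{equation}

\begin{proposition}\label{pr:compare}
Let $\lambda=0$ and $n_B=\min\{\rank B,n_+\}$. Then \eqref{eq:bk} implies
\[
\frac{\omega_1}{\omega_1+\omega_2}\leq\frac{n_B}{2n_+}\leq\frac12 .
\]
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

Hence \eqref{eq:old} never admits a duty cycle of $1/2$ for an unstable plant, whereas \eqref{eq:main} admits any duty cycle below $1$ once $\uD/\tau_F$ is small. At equal $\uD$, condition \eqref{eq:old} implies \eqref{eq:main} when $\nu+1\leq2n_+/n_B$, which covers every single-input plant. It also does so for every plant when $\tau_F\geq2\nu\uD$. We claim no inclusion in the other cases.

For example, take one input, four unstable modes, $\uD=0.01$\,s and $\tau_F=1$\,s. Then \eqref{eq:old} requires $1/T<0.115$ for every choice of gains. Condition \eqref{eq:main} allows $1/T<0.95$, and this value cannot be raised for that class of plants.

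\section{Resilient control logic}

The tuning in Theorem \ref{th:suff} is explicit. Define
\[
\mathcal A_0=\begin{bmatrix}\Phi&G\\0&I\end{bmatrix},\quad
\mathcal A_1=\begin{bmatrix}\Phi-GK&0\\-K&0\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}G\\I\end{bmatrix},
\]
and $\Lambda=\max\{\|\mathcal A_0\|,\|\mathcal A_1\|+\|\mathcal B\|\}\geq1$.

\begin{proposition}\label{pr:tune}
In Theorem \ref{th:suff} one may take any regular $\Delta\geq\uD$ for which \eqref{eq:two} holds with $\Delta$ in place of $\uD$, any $K$ as in (R1), and
\begin{equation}\label{eq:psi}
\psi_0=\frac{(\Lambda e^{\lambda\Delta})^{-1/\delta}}{\nu+1},\qquad
\delta=\frac1{\nu+1}\Bigl(1-\frac1{T^a}-\frac{(\nu+1)\Delta}{\tau_F^a}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}See the proof of Theorem \ref{th:suff} in the Appendix.\end{proof}

Events lie on the grid $k\Delta$, so Zeno behaviour is excluded, and the trigger needs no bound on $w$. The constant $c$ in \eqref{eq:iss} does depend on $\eta$ and $\zeta$. It can be large, and we do not estimate it.

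\section{Conclusion}
For plants in $\mathcal P_\lambda(\nu)$ with a hold actuator and acknowledged commands, the inequality $1/T+(\nu+1)\uD/\tau_F<1$ guarantees $\lambda$-ISS under arbitrary MCDoS. It is the exact limit over this class for deterministic controllers when $\lambda>0$, when $\nu$ is even, and when $1/T\geq5/(\nu+6)$. The exact region in the remaining case is left open, as is the exact limit of an individual plant.

\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{lm:period}.}
The matrices $\Phi^jG$, $0\leq j<\nu$, have the same joint column space as the matrices $((\Phi-I)/\Delta)^jG/\Delta$, $0\leq j<\nu$. The latter are entire functions of $\Delta$ and equal $A_+^jB_+$ at $\Delta=0$. By (P1), some minor of order $n_+$ is a nonzero entire function. Outside its zeros, $(\Phi,G)$ is controllable with index at most $\nu$. Such a pair admits a gain with $(\Phi-GK)^\nu=0$ \cite{oreilly}, which is (R1). Property (R2) fails only if $(\mu-\mu')\Delta\in2\pi\mathrm i\,\mathbb Q$ for one of finitely many pairs $\mu\neq\mu'$. \hfill$\blacksquare$

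\medskip\noindent\emph{Proof of Theorem \ref{th:obs}.}
We use the Skolem--Mahler--Lech theorem in the following form \cite{everest}. Let $\alpha_1,\dots,\alpha_r$ be nonzero complex numbers, no two of which have a ratio that is a root of unity, and let $p_1,\dots,p_r$ be complex polynomials. If $\sum_lp_l(j)\alpha_l^j=0$ for infinitely many integers $j\geq0$, then all $p_l$ are zero.

Suppose that the windows are not uniformly bounded. Condition \eqref{eq:joint} is shift invariant. So for every $N$ there are a sequence $S^{N}$ satisfying \eqref{eq:joint} and a unit vector $v_N$ with $C_{i+}\Phi^jv_N=0$ for $j<N$ and $i\in S^N_j$. Along a diagonal subsequence, $v_N$ tends to a unit vector $v$ and each $S_j^N$ is eventually equal to a set $S_j$. The limit sequence satisfies \eqref{eq:joint}, and $C_{i+}\Phi^jv=0$ whenever $i\in S_j$.

Let $J$ be the set of sensors that lie in infinitely many $S_j$. By \eqref{eq:joint} for large $k$, they jointly observe $A_+$. Each entry of $C_{i+}e^{A_+t}v$ has the form $\sum_\mu p_\mu(t)e^{\mu t}$, and for $i\in J$ it vanishes at infinitely many points $j\Delta$. By (R2) and the quoted theorem, it vanishes identically. Hence $v=0$, a contradiction. This proves the existence of $N$.

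The component $\tilde x_-$ is never corrected and obeys $\dot{\tilde x}_-=A_-\tilde x_-+w_-$. It therefore satisfies \eqref{eq:err} for some $\lambda'>\lambda$. Now consider a window $\kappa,\dots,k$. Put $v=\tilde x_+(t_\kappa^-)$ and $\beta=\|w_{t_k}\|_\infty+\max_{\kappa\leq j\leq k}\|\tilde x_-(t_j)\|$. Since $k-\kappa<N$, we have for $\kappa\leq j\leq k$, with uniform constants,
\[
\tilde x_+(t_j^-)=\Phi^{j-\kappa}v+O(\beta),\qquad y_i(t_j)-C_ix_e(t_j^-)=O_{ij}v+O(\beta).
\]
Thus $g_k=W_kv+O(\beta)$. Only finitely many matrices $W_k$ can occur, so the inverses used in \eqref{eq:reset} are uniformly bounded, and $\tilde x_+(t_k)=O(\beta)$. Every $t$ lies within $N\Delta$ of the last correction or of the initial time. Since $\dot{\tilde x}_+=A_+\tilde x_++w_+$ between corrections, \eqref{eq:err} follows. \hfill$\blacksquare$

\medskip\noindent\emph{Proof of Lemma \ref{lm:count}.}
Let $\tau$ be the first instant and $t=\tau+N\Delta$. There are at least $N-\ell+1$ candidate blocks. At most $n(\tau,t)+1$ intervals $H_m$ meet $[\tau,t)$. An intersection of length $L$ contains at most $L/\Delta+1$ instants, which are consecutive, so it meets at most $L/\Delta+\ell$ blocks. By the two assumptions, at least
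\[
N-\ell+1-\frac\zeta\Delta-\frac NT-\ell\Bigl(\eta+1+\frac{N\Delta}{\tau_F}\Bigr)\geq(1-\varrho)N-\frac\zeta\Delta-\ell(\eta+2)
\]
blocks avoid $H$. Keeping the first and every $\ell$th one after it gives disjoint blocks. \hfill$\blacksquare$

\medskip\noindent\emph{Proof of Theorem \ref{th:suff} and Proposition \ref{pr:tune}.}
The inequalities \eqref{eq:two} are strict, so Lemma \ref{lm:period} provides a $\Delta$ as in Proposition \ref{pr:tune}. By Lemma \ref{lm:count} with $\ell=1$, there is $N_0$ such that any $N_0$ consecutive sets $S_k$ include a nonempty one. With (P2) this gives \eqref{eq:joint}, and hence \eqref{eq:err}.

If the actuator link is blocked at $t_k$, then $u(t_k)=u(t_k^-)$. If it is free, \eqref{eq:etm} gives $u(t_k)=(-K+E_k)x_{e+}(t_k)$ for some matrix with $\|E_k\|\leq\psi$. Therefore $X_k=(x_{p+}(t_k),u(t_k^-))$ obeys
\begin{equation}\label{eq:X}
X_{k+1}=\mathcal M_kX_k+f_k,\qquad \|f_k\|\leq c_1\bigl(\|\tilde x(t_k)\|+\|w_{t_{k+1}}\|_\infty\bigr),
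\end{equation}
where $\mathcal M_k=\mathcal A_0$ at blocked instants and $\mathcal M_k=\mathcal A_1+\mathcal B[E_k\ \ 0]$ at free ones.

Fix $\psi'\in(\psi,\psi_0)$. Every $\mathcal M_k$ has norm at most $\Lambda$, and (R1) gives $\mathcal A_1^{\nu+1}=0$. Replacing the factors by $\mathcal A_1$ one at a time shows that a product over $\nu+1$ consecutive free instants has norm at most $(\nu+1)\psi'\Lambda^{\nu+1}$. Since $(\nu+1)\psi'<1$, Lemma \ref{lm:count} with $\ell=\nu+1$ yields, for all $k$ and $N$,
\[
\|\mathcal M_{k+N-1}\cdots\mathcal M_k\|\leq c_2\bigl[\Lambda\bigl((\nu+1)\psi'\bigr)^\delta\bigr]^N .
\]
This bound is uniform in the $E_k$, and the bracket is smaller than $e^{-\lambda\Delta}$ by \eqref{eq:psi}. Variation of constants in \eqref{eq:X}, together with \eqref{eq:err}, gives an estimate of the form \eqref{eq:iss} for $X_k$. The estimate passes to $u(t)$ and $x_{p+}(t)$ on each sampling interval. It passes to $x_{p-}$ because the eigenvalues of $A_-$ have real part below $-\lambda$.

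If $n_+=n_p$ and $w=0$, then $\tilde x=0$ after the first window. If also $\psi=0$, the next block of $\nu+1$ free instants sends $X_k$ to zero, where it stays. \hfill$\blacksquare$

\medskip
The proof of Theorem \ref{th:conv} needs two lemmas. The first keeps the attacker within budget, whatever instants the controller chooses.

Let $\ell\geq1$ be an integer with $1/T+\ell\uD/\tau_F\geq1$, and put $\theta_*=\ell\uD/(T-1)$. A \emph{burst} at attempt $n$ with \emph{cutoff} $\theta\geq0$ blocks the attempts $n,n+1,\dots$ for as long as they fall in $[t_n,t_n+\theta]$. If this is the $m$th burst and $q$ is the last attempt blocked, set
\[
h_m=t_n,\qquad H_m=[t_n,t_q+2^{-m}\uD),\qquad v_m=\max\{t_q-t_n,\ \theta-\uD\}.
\]
The interval $H_m$ contains exactly the attempts $n,\dots,q$. Since $t_{q+1}>t_n+\theta$ and $t_{q+1}\geq t_q+\uD$,
\begin{equation}\label{eq:v}
\theta-\uD\leq v_m\leq\theta,\qquad t_{q+1}\geq h_m+v_m+\uD .
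\end{equation}
Define a credit by $\chi_1=0$ and $\chi_{m+1}=\chi_m+\theta_*-v_m$. The $m$th cutoff is \emph{affordable} if it is nonnegative and lies in $[\theta_*+\chi_m-5\uD,\ \theta_*+\chi_m]$. By \eqref{eq:v}, affordable cutoffs keep every $\chi_m$ in $[0,6\uD]$. In particular, $\theta_*+\chi_m$ is always affordable.

\begin{applemma}\label{lm:budget}
Consider a finite or infinite sequence of bursts with affordable cutoffs and
\begin{equation}\label{eq:space}
h_{m+1}\geq h_m+v_m+\ell\uD .
\end{equation}
It satisfies Assumptions \ref{as:f} and \ref{as:d} with $\eta=7$ and $\zeta=8\theta_*+7\uD$.
\end{applemma}
\begin{proof}
We have $\theta_*+\ell\uD=T\theta_*\geq\max\{\tau_F,\uD\}$. Any $j$ consecutive numbers $v_m$ have a sum within $6\uD$ of $j\theta_*$. Hence $h_{m+j}-h_m\geq jT\theta_*-6\uD$, and
\[
n(\tau,t)\leq7+\frac{t-\tau}{T\theta_*}\leq7+\frac{t-\tau}{\tau_F}.
\]
At most $n(\tau,t)+1$ consecutive intervals meet $[\tau,t)$, and $|H_m|\leq v_m+2^{-m}\uD$. Their total length is at most $(n(\tau,t)+1)\theta_*+7\uD\leq\zeta+(t-\tau)/T$.
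\end{proof}

\begin{remark}\label{rm:all}
For $\ell=1$, \eqref{eq:v} allows each burst to start at the first attempt not yet blocked. So if $1/T+\uD/\tau_F\geq1$, the attacker can block every attempt on either side, and no admissible controller achieves $\lambda$-ISS. Thus the first inequality in \eqref{eq:two} is necessary for every plant. For periodic attempts this limit is noted in \cite{ftremote}.
\end{remark}

The second lemma will describe the effect of a burst. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\begin{applemma}\label{lm:polar}
There is a constant $c_\nu$, depending only on $\nu$, with the following property. Let $R\geq2$, and let $\sigma_{-\nu},\dots,\sigma_{\nu-1}\in\mathbb C$ satisfy $\sigma_0=1$ and $|\sigma_{j+1}|\geq R|\sigma_j|$. Let $b$ be a symmetric multi-affine polynomial on $\mathbb C^\nu$, and put
\[
\beta_i=b(\sigma_{i-\nu},\dots,\sigma_{i-1})\quad(0\leq i\leq\nu),\qquad d=\beta_1-\beta_0 .
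\]
Suppose that some $\varphi\in\mathbb C$ satisfies $|\beta_i-\varphi|\leq(2^\nu+1)|d|$ for all $i$. Then, with $\Pi=r_1\cdots r_\nu$,
\begin{align}
|b(r)-\varphi|&\leq c_\nu|d\,\Pi| &&\text{if all }|r_i|\geq1,\label{eq:p1}\\
|b(r)-\varphi-(-1)^{\nu+1}d\,\Pi|&\leq c_\nu|d\,\Pi|/R &&\text{if all }|r_i|\geq R.\label{eq:p2}
\end{align}
\end{applemma}
\begin{proof}
Subtracting a constant from $b$, assume $\varphi=0$. All implied constants depend only on $\nu$. For $|r_1|,\dots,|r_{\nu-1}|\leq R$ and nonnegative integers with $l+i+j=\nu-1$, put
\[
F_l(i,j)=b(1,\ r_1,\dots,r_l,\ \sigma_{-i},\dots,\sigma_{-1},\ \sigma_1,\dots,\sigma_j).
\]
Then $F_0(i,j)=\beta_{j+1}$. For $l\geq1$ write $r_l=\vartheta\sigma_{-i-1}+(1-\vartheta)\sigma_{j+1}$. Since $|r_l|\leq|\sigma_{j+1}|$ and $|\sigma_{-i-1}|\leq|\sigma_{j+1}|/4$, we have $|\vartheta|+|1-\vartheta|\leq5$. Symmetry and multi-affinity give de Boor's recursion
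\[
F_l(i,j)=\vartheta F_{l-1}(i+1,j)+(1-\vartheta)F_{l-1}(i,j+1).
\]
Hence $|b(1,r_1,\dots,r_{\nu-1})|\leq5^{\nu-1}(2^\nu+1)|d|$ whenever all $|r_i|\leq R$.

Expand $b(r)=\sum_{j=0}^\nu a_j\,\mathsf e_j(r_1-1,\dots,r_\nu-1)$. Apply Cauchy's estimate to $b(1,\cdot)$ on the polydisc with centre $(1,\dots,1)$ and radius $R-1$. It gives $a_0=O(|d|)$ and $a_j=O(|d|/R)$ for $1\leq j\leq\nu-1$. All arguments in $\beta_0$ and $\beta_1$ have modulus at most $1$, and one argument in $\beta_1$ equals $1$. The term $a_0$ cancels in their difference, so
\[
d=-a_\nu\prod_{i=1}^\nu(\sigma_{-i}-1)+O(|d|/R).
\]
The product equals $(-1)^\nu+O(1/R)$ and has modulus at least $2^{-\nu}$. Thus $a_\nu=(-1)^{\nu+1}d+O(|d|/R)$.

If all $|r_i|\geq1$, every $\mathsf e_j$ in the expansion is $O(|\Pi|)$, which gives \eqref{eq:p1}. If all $|r_i|\geq R$, then $\mathsf e_j=O(|\Pi|/R)$ for $j<\nu$ and $\mathsf e_\nu=\Pi+O(|\Pi|/R)$, which gives \eqref{eq:p2}.
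\end{proof}

\noindent\emph{Proof of Theorem \ref{th:conv}.}
We use the first of (N1), (N2), (N3) that applies, so $\lambda=0$ in cases (N2) and (N3). Put $\rho=e^{-\lambda\uD}$. Bursts act on the actuator link, with $\ell=\nu+1$. It makes no difference whether they block the sensors too.

\smallskip\noindent\emph{Step 1: the plant.}
Choose $R\geq\max\{2,4c_\nu\}$, and in case (N1) also $R\geq3/(1-\rho)$. Let
\[
a=\frac{\ln R}{\uD}+\mathrm i\omega,\qquad
\omega=\begin{cases}0&\text{in cases (N1), (N2)},\\ 2\pi/(5\nu\uD)&\text{in case (N3)}.\end{cases}
\]
The plant has $C_i=I$ and
\begin{equation}\label{eq:test}
\dot x_j=ja\,(x_j+u),\quad j=1,\dots,\nu,\qquad x_p(0)=(0,\dots,0,1).
\end{equation}
The variables are real in cases (N1) and (N2). In case (N3) they are complex, and \eqref{eq:test} is read as a real plant of order $2\nu$ with two inputs. The numbers $ja$ are distinct and have positive real part. Hence $A_+=A$, and a Vandermonde determinant gives (P1). So the plant lies in $\mathcal P_\lambda(\nu)$.

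Suppose, for a contradiction, that a full-information controller achieves $e^{\lambda t}x_p(t)\to0$ under every attack in $\mathcal D=\mathcal D(\eta,\tau_F,\zeta,T)$. The initial state is fixed and $w=0$. Therefore the outcomes of attempts $0,\dots,k-1$ determine $t_k$ and the trajectory before $t_k$.

\smallskip\noindent\emph{Step 2: polar coordinates of a trajectory.}
Put $z_0=u$, $z_j=x_j+u$ for $j\geq1$, and $s_k=e^{at_k}$. Then $|s_{k+1}|\geq R|s_k|$. Between attempts, $z_j(t)e^{-jat}$ is constant. At $t_k$, every $z_j$ jumps by $u(t_k)-u(t_k^-)$. Define symmetric multi-affine polynomials by
\[
b_{-1}(r)=(-1)^\nu r_1\cdots r_\nu,\qquad b_k(r)=\sum_{j=0}^\nu(-1)^jz_j(t_k)s_k^{-j}\,\mathsf e_j(r)\quad(k\geq0).
\]
They satisfy
\begin{equation}\label{eq:jump}
b_k(r)=b_{k-1}(r)+\bigl(u(t_k)-u(t_k^-)\bigr)\prod_{i=1}^\nu(1-r_i/s_k).
\end{equation}
In particular $b_k=b_{k-1}$ if attempt $k$ is blocked. Set
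\[
\xi_k=b_k(s_{k+1},\dots,s_{k+\nu})\quad(k\geq-1),\qquad d_k=\xi_k-\xi_{k-1}\quad(k\geq0).
\]
The product in \eqref{eq:jump} vanishes when some $r_i$ equals $s_k$, so
\begin{equation}\label{eq:inv}
\xi_k=b_l(s_{k+1},\dots,s_{k+\nu})\qquad\text{for }k\leq l\leq k+\nu .
\end{equation}
Taking $l=k+\nu$ gives $|\xi_k|\leq2^\nu\max_j|z_j(t_{k+\nu})|$. Moreover,
\[
(e^{a\uD}-1)u(t_k)=x_1(t_k+\uD)-e^{a\uD}x_1(t_k),
\]
so $e^{\lambda t_k}u(t_k)\to0$. Since $t_k\geq k\uD$, we conclude that
\begin{equation}\label{eq:decay}
\xi_k/\rho^k\to0\quad\text{under every attack in }\mathcal D .
\end{equation}

\smallskip\noindent\emph{Step 3: the induction hypothesis.}
We add bursts one at a time, with affordable cutoffs and spacing \eqref{eq:space}. After $m$ bursts, consider the trajectory on which no further attack occurs. Let $q$ be the last blocked index, with $q=-1$ if $m=0$. We maintain one of the following alternatives.
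\begin{enumerate}[label=(\Roman*)]
\item $|\xi_q|\geq\rho^{q+1}$.
\item We are in case (N3), $|\xi_q|<1$, $t_{q+\nu}\geq h_m+v_m+(\nu+1)\uD$, and some $\varphi$ with $|\varphi|\geq1$ satisfies $|\xi_{q-1}-\varphi|\leq|d_q|$.
\end{enumerate}
For $m=0$, (I) holds because $|\xi_{-1}|=|s_0\cdots s_{\nu-1}|\geq1$.

\smallskip\noindent\emph{Step 4: placing the next burst.}
By Lemma \ref{lm:budget}, the current attack lies in $\mathcal D$, so \eqref{eq:decay} applies to it. Under (I), let $p\geq q$ be the last index with $|\xi_p|\geq\rho^{p+1}$, and put $\varphi=\xi_p$. Under (II), put $p=q-1$ and keep the given $\varphi$. In both cases $d_{p+1}\neq0$ and $|\xi_p-\varphi|\leq|d_{p+1}|$.

Since $d_j\to0$, some $k>p$ maximizes $2^{-k}|d_k|$ among indices greater than $p$. Then
\begin{equation}\label{eq:dom}
|d_j|\leq2^{j-k}|d_k|\qquad\text{for all }j>p .
\end{equation}
Summing these bounds gives
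\begin{equation}\label{eq:near}
|\xi_j-\varphi|\leq(2^\nu+1)|d_k|\qquad\text{for }p\leq j\leq k+\nu-1 .
\end{equation}
Start burst $m+1$ at attempt $n=k+\nu$. For $m\geq1$ we must check \eqref{eq:space}. Under (I), $n\geq q+\nu+1$, so it follows from \eqref{eq:v}. Under (II), $n\geq q+\nu$, so it follows from the bound on $t_{q+\nu}$.

In cases (N1) and (N2), take the cutoff $\theta=\theta_*+\chi_{m+1}$. In case (N3) we have $\theta_*\geq5\uD$, so the affordable cutoffs fill an interval of length $5\uD=2\pi/(\nu\omega)$. Choose one such that
\begin{equation}\label{eq:phase}
(-1)^{\nu+1}\frac{d_k}{\varphi}\exp\Bigl(\mathrm i\omega\sum_{i=1}^\nu(\theta+i\uD)\Bigr)\quad\text{is real and positive}.
\end{equation}

\smallskip\noindent\emph{Step 5: the effect of the burst.}
Primes denote the new trajectory, whose last blocked index is $q'\geq n$. It agrees with the old one before $t_n$, and $t'_n=t_n$. By \eqref{eq:jump}, $b'_{q'}=b'_{q'-1}=b_{n-1}$.

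Apply Lemma \ref{lm:polar} to $b(r)=b_{n-1}(s_nr)$ with the old points $\sigma_j=s_{n+j}/s_n$. By \eqref{eq:inv}, $\beta_i=\xi_{k+i-1}$ for $0\leq i\leq\nu$. Thus $d=d_k$, and \eqref{eq:near} is the hypothesis of the lemma. Put
\[
M=\prod_{i=1}^\nu\frac{s'_{q'+i}}{s_n},\qquad\text{so that } |M|\geq R .
\]
Use \eqref{eq:p2} at $r_i=s'_{q'+i}/s_n$. Use \eqref{eq:p1} at $r_i=s'_{q'+i-1}/s_n$, where the product has modulus at most $|M|/R$. Since $R\geq4c_\nu$, we obtain
\begin{gather}
\xi'_{q'}=\varphi+(-1)^{\nu+1}d_kM(1+\epsilon),\qquad|\epsilon|\leq\tfrac14,\label{eq:new}\\
|\xi'_{q'-1}-\varphi|\leq\tfrac14|d_kM|\leq|d'_{q'}|.\label{eq:new2}
\end{gather}
The last inequality holds because $|\xi'_{q'}-\varphi|\geq\frac34|d_kM|$. We now verify (I) or (II) for the new trajectory.

\emph{Case (N1).} Here $\varphi=\xi_p$ and $|\xi_{p+1}|<\rho^{p+2}\leq\rho|\varphi|$. By \eqref{eq:dom}, $|d_k|\geq|d_{p+1}|\geq(1-\rho)|\varphi|$. So \eqref{eq:new} gives
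\[
|\xi'_{q'}|\geq\bigl(\tfrac34R(1-\rho)-1\bigr)|\varphi|\geq|\varphi|\geq\rho^{q'+1},
\]
which is (I).

\emph{Case (N2).} All quantities are real, $M>0$, $\rho=1$ and $\varphi=\xi_p$. By \eqref{eq:dom}, $\sum_{p<j<k}|d_j|<|d_k|$, so $\xi_k-\varphi$ has the sign of $d_k$. Since $|\xi_k|<1\leq|\varphi|$, this sign is opposite to that of $\varphi$. As $\nu$ is even, the second term in \eqref{eq:new} has the sign of $\varphi$. Hence $|\xi'_{q'}|\geq|\varphi|\geq1$, which is (I).

\emph{Case (N3).} Suppose first that $t'_{q'+\nu}<t_n+v_{m+1}+(\nu+1)\uD$. By \eqref{eq:dwell} and \eqref{eq:v},
\[
\theta+(i-1)\uD\leq t'_{q'+i}-t_n\leq\theta+(i+1)\uD,\qquad i=1,\dots,\nu .
\]
The argument of $M$ is $\omega\sum_i(t'_{q'+i}-t_n)$. It differs from $\omega\sum_i(\theta+i\uD)$ by at most $\nu\omega\uD=2\pi/5$. Also $|\arg(1+\epsilon)|\leq\arcsin\frac14<\pi/10$. By \eqref{eq:phase} and \eqref{eq:new}, $\xi'_{q'}/\varphi$ has real part at least $1$, so (I) holds. Consequently, if (I) fails, then $t'_{q'+\nu}\geq t_n+v_{m+1}+(\nu+1)\uD$, and \eqref{eq:new2} gives (II).

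\smallskip\noindent\emph{Step 6: the limit attack.}
The induction produces infinitely many bursts, and the resulting attack lies in $\mathcal D$ by Lemma \ref{lm:budget}. If $q$ is the last index of a burst, all later bursts start at indices at least $q+\nu$. They change neither $t_0,\dots,t_{q+\nu}$ nor $b_{q-1},b_q$, so they change neither $\xi_{q-1}$ nor $\xi_q$. Thus, on the limit trajectory, each of these infinitely many $q$ satisfies either $|\xi_q|\geq\rho^{q+1}$, or $\rho=1$ and
\[
1\leq|\varphi|\leq|\xi_{q-1}|+|d_q|\leq2|\xi_{q-1}|+|\xi_q| .
\]
This contradicts \eqref{eq:decay}. \hfill$\blacksquare$

\medskip\noindent\emph{Proof of Proposition \ref{pr:odd}.}
Fix the plant and $\eta,\zeta$. Choose a regular $\Delta\geq\uD$ with $1/T+\Delta/\tau_F<2/3$. Use the observer of Section \ref{sec:arch}, which satisfies \eqref{eq:err} as before, and send a command at every $k\Delta$. Call a gap between consecutive delivered commands \emph{long} if it has at least three periods. By Lemma \ref{lm:count} with $\ell=1$, delivered commands have density uniformly greater than $1/3$. So there is $N$ such that the initial wait and all gaps have at most $N$ periods, and no $N$ consecutive gaps are long.

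Let $Q_s(\mu)=\int_0^{s\Delta}e^{\mu t}dt$. For a nonreal eigenvalue $\mu$ of $A_+$, (R2) applied to $\mu,\bar\mu$ shows that $e^{\mu\Delta}$ is not real. Hence every eigenvalue has $Q_1(\mu)\neq0$ and $Q_2(\mu)/Q_1(\mu)=1+e^{\mu\Delta}\notin(-\infty,0]$. The two numbers $Q_1(\mu),Q_2(\mu)$ therefore lie in an open half-plane bounded by a line through the origin. By interpolation, there is a real polynomial $f$ with
\[
\operatorname{Re}\bigl(f(\mu)Q_s(\mu)\bigr)\leq-1\qquad\text{for }s=1,2\text{ and every eigenvalue }\mu .
\]
Put $L=1+2\max|f(\mu)Q_s(\mu)|$, the maximum being over these $\mu$ and $1\leq s\leq N$.

At each attempt, let $j$ be the number of consecutive long gaps that would end there if the command were delivered. Since $\nu=1$, $B_+$ has a right inverse $B_+^\dagger$. Send
\[
B_+^\dagger\bigl(-A_++\varepsilon L^jf(A_+)\bigr)x_{e+} .
\]
If it is delivered and the next gap has $s$ periods, $x_{p+}$ is multiplied by $I+\varepsilon L^jf(A_+)Q_s(A_+)$, up to terms linear in $\tilde x$ and $w$. Group the gaps into runs $s_0,\dots,s_j$ in which exactly the last gap is not long. The matrix of a run is a function of $A_+$, with eigenvalues
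\[
1+\varepsilon\sum_{i=0}^jL^if(\mu)Q_{s_i}(\mu)+O(\varepsilon^2).
\]
By the choice of $L$, the sum has real part at most $-L^j+(L^j-1)/2\leq-1$. There are finitely many possible runs, so for small $\varepsilon>0$ all their matrices are Schur stable. They commute, so their products decay at a uniform exponential rate. Runs have bounded length, and $0$-ISS follows as in the proof of Theorem \ref{th:suff}. \hfill$\blacksquare$

\medskip\noindent\emph{Proof of Proposition \ref{pr:compare}.}
Let the columns of $V$ be a basis of the invariant subspace belonging to $A_+$, normalized by $V^\top PV=I$. Then $V^\top PAV$ is similar to $A_+$ and has nonnegative trace. The eigenvalues $p_1\geq\dots\geq p_{n_+}$ of $V^\top V$ lie in $[1/\overline\alpha,1/\underline\alpha]$. The first inequality of \eqref{eq:bk} and von Neumann's trace inequality give
\[
\gamma_1\sum_{i=1}^{n_+}p_i\leq2\tr(PBK_0VV^\top)\leq2\gamma_2\sum_{i=1}^{n_B}p_i .
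\]
With $\vartheta=\overline\alpha/\underline\alpha\geq1$, it follows that $2\gamma_2/\gamma_1\geq1+(n_+-n_B)/(n_B\vartheta)$. The other two inequalities of \eqref{eq:bk} now yield
\[
\frac{\omega_2}{\omega_1}\geq\vartheta\Bigl(\frac{4\gamma_2}{\gamma_1}-1\Bigr)\geq\vartheta+\frac{2(n_+-n_B)}{n_B}\geq\frac{2n_+}{n_B}-1,
\]
which is the claim. \hfill$\blacksquare$

\end{document}
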